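# How Much of a Gaussian QP Subproblem Is Solved at the First Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active-set method reaches a stationary point of a strictly convex quadratic program after adding at most $n$ constraints, and Murray and Prieto proposed stopping SQP subproblems there. We determine what fraction of the optimal decrease this point attains when the start is strictly feasible, the $m\times n$ constraint matrix is standard Gaussian in the metric of the Hessian, and $m/n\to\alpha$. The slacks are arbitrary but do not depend on the matrix. The smallest limiting fraction over all slacks is a function $\rho(\alpha)$ given by a linear Volterra equation. It is positive below a threshold $\alpha_c$ and zero above it. Numerically, $\rho(1)\approx0.88$ and $\alpha_c\approx1.218$, where $\rho$ jumps from about $0.43$ to zero. The guarantee also holds after the auxiliary step of Murray and Prieto, and it remains sharp with that step when the Hessian is the identity.

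## 1. Introduction

Each iteration of a sequential quadratic programming (SQP) method poses a subproblem

$$
\underset{p\in\Re^n}{\text{minimize}}\quad \psi(p)=g^Tp+\tfrac12p^THp\qquad\text{s.t.}\quad Ap+c\ge0, \tag{QP}
$$

where $H$ is positive definite and $A$ has rows $a_1^T,\dots,a_m^T$. Let $p^*$ be its minimizer. A *stationary point* is a feasible point that minimizes $\psi$ with its active constraints held as equalities. Its multipliers may have either sign.

Murray and Prieto [MP93] stop a primal active-set method at the first stationary point $\tilde p$ and take one auxiliary step from it. They prove global and superlinear convergence of the resulting SQP method. They also hypothesize, with numerical support, that far from a solution little is lost by not computing $p^*$. We study a quantitative form of this hypothesis: how large is $\psi(\tilde p)/\psi(p^*)$?

There is no positive bound in the worst case. Take $H=I$, $g=(-1,0)^T$, and the constraints $p_2-p_1+\epsilon^2\ge0$ and $p_2-2p_1+\epsilon\ge0$. For small $\epsilon>0$, the method starts at the origin and stops at the vertex $(\epsilon-\epsilon^2,\epsilon-2\epsilon^2)$. There $\psi\ge-\epsilon$, whereas $\psi(p^*)\le-1/10$.

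We therefore let $AH^{-1/2}$ be standard Gaussian, with $m/n\to\alpha$, and allow any slack vector $c>0$ chosen independently of $A$. In Section 2 we define a constant $\alpha_c$ and a function $\rho$, for which we prove the following.

- If $\alpha<\alpha_c$, then $\psi(\tilde p)/\psi(p^*)\ge\rho(\alpha)-o(1)$ with high probability, for every $c$, and $\rho(\alpha)>0$ (Theorem 4.1).
- For some $c$ the ratio converges to $\rho(\alpha)$. If $\alpha>\alpha_c$, then for some $c$ it converges to zero (Theorem 5.1).
- The auxiliary step does not improve these limits when $H=I$ (Theorem 5.2).

Thus with as many constraints as variables, a method that never deletes a constraint is guaranteed about 88% of the optimal decrease. With a quarter more constraints it is guaranteed nothing. These results concern a single subproblem started from an empty working set, and they do not bound the number of outer iterations.

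### Earlier work

Other ways of truncating the subproblem were proposed by Dembo and Tulowitzki [DT85], Gurwitz and Overton [GO89], and Burke et al. [BCWW20]. The methods of [DT85] and [BCWW20] iterate until an accuracy test is passed. Those of [GO89] and [MP93] limit the work in advance, which leaves the accuracy open. Such a limit matters, since related active-set methods can take exponentially many steps to reach the minimizer [DHR20, DM26].

The probabilistic analysis of pivoting methods, as in Borgwardt [Bor87], mainly counts steps to optimality. Lovett and Meka [LM15] study a walk that keeps every constraint it meets, but its increments are random and it has no objective. We know of no earlier determination of the fraction attained at the first stationary point.

The closest work in technique is that of Fletcher and Rangan [FR12]. They represent the correlations in orthogonal matching pursuit by samples of a normalized Brownian motion, and Lemma 3.1 is a version of that idea. We also use Gordon's comparison theorem [Gor88, TOH15] and classical facts on random cones [Wen62, CE67]. The main new ingredient is Lemma 4.1, which compares every slack vector with a single extremal one.

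Section 2 describes the algorithm and defines $\rho$. Section 3 represents the algorithm by diffusions. Section 4 proves the guarantee, and Section 5 proves that it is sharp. Section 6 gives numerical values.

## 2. Description of the algorithm

### Assumptions

**A1.** $H$ is positive definite, $g\ne0$ and $c>0$. These data are deterministic and may vary with $n$.

**A2.** The entries of $AH^{-1/2}$ are independent standard normal variables.

**A3.** $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$.

We write w.h.p. for "with probability tending to one", and $o_P(1)$ for a term that tends to zero in probability. Since the sequence of data is arbitrary, our bounds are uniform in $H$, $g$ and $c$. We use $v^\pm=\max(\pm v,0)$ and $(f_1*f_2)(\sigma)=\int_0^\sigma f_1(\sigma-s)f_2(s)\,ds$.

### The algorithm

> **Algorithm FS**
>
> $p\leftarrow0$, $W\leftarrow\emptyset$
>
> **repeat**
>
> &emsp;Compute $s$ minimizing $\psi(p+s)$ subject to $a_i^Ts=0$ for $i\in W$
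>
> &emsp;**if** $p+s$ is feasible, **return** $\tilde p=p+s$
>
> &emsp;Move $p$ along $s$ to the first blocking constraint, and add that constraint to $W$

We make three comments.

- Under A1 this is the first part of Algorithm SD in [MP93], whose conditions on the initial point force it to be zero.
- If a multiplier at $\tilde p$ is negative, Algorithm SD constructs a unit vector $d$ in the span of the working rows, determined by these rows and the multipliers. Its output $p^{SD}$ is a feasible point $\tilde p+\lambda d$ with $\lambda\ge0$ and $\psi(p^{SD})\le\psi(\tilde p)$. We use no other property of this auxiliary step.
- Algorithm FS is invariant under linear changes of variables and under rescaling. We may therefore take $H=I$ and $g=-y$ with $\|y\|=1$. The decrease is then $\Delta(p)=-\psi(p)=y^Tp-\frac12\|p\|^2$. Also $\|p^*\|\le1$, since $p^*$ is the projection of $y$ on a convex set containing the origin.

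### The path

Start with $t_0=0$, $p(0)=0$ and $W_0=\emptyset$. Let $P_k$ be the orthogonal projector on the null space of the rows in $W_k$, and let $v_k=P_ky$. Set $p(t)=p(t_k)+(t-t_k)v_k$ until a new constraint $j_k$ becomes active, at time $t_{k+1}$. Then put $W_{k+1}=W_k\cup\{j_k\}$. Let $K\le n$ be the first index with $Av_K\ge0$, and put $t_{K+1}=\infty$.

Since $P_kv_l=v_k$ for $l\le k$, the step to the minimizer on the working set is
$$P_k(y-p(t_k))=(1-t_k)v_k.$$
Hence Algorithm FS follows this path, and $\tilde p=p(1)$.

Define $\tau_k=-\log\|v_k\|^2$. For $t_k\le t<t_{k+1}$ put $\tau(t)=\tau_k$ and $q(t)=e^{-\tau(t)}$. We call $\tau(\cdot)$ the *clock*. The function $q$ is nonincreasing, and $v_l^Tv_k=y^Tv_k=\|v_k\|^2$ for $l\le k$. It follows that

$$
V(t)\equiv y^Tp(t)=\int_0^tq(s)\,ds,\qquad r(t)^2\equiv\|p(t)\|^2=2\int_0^ts\,q(s)\,ds, \tag{2.1}
$$

$$
\Delta(\tilde p)=\int_0^1(1-s)q(s)\,ds. \tag{2.2}
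$$

### The function $\rho$

Let
$$h(\sigma)=1-e^{-\sigma},\qquad \kappa(\sigma)=\frac2\pi e^{-\sigma}\sqrt{e^\sigma-1}.$$
Let $X$ and $R$ be the continuous solutions on $[0,\infty)$ of

$$
X+\kappa*X=2h,\qquad R+\kappa*R=\kappa. \tag{2.3}
$$

Thus $R$ is the resolvent of $\kappa$, and $X=2(h-\Lambda)$, where $\Lambda=R*h$.

**Lemma 2.1.** *There is a finite $T_c>0$ such that $X$ is strictly increasing on $[0,T_c]$ and strictly decreasing on an interval to the right of $T_c$. On $[0,T_c]$, $R$ is nonnegative and $\Lambda$ is nonnegative and nondecreasing.*

**Proof.** Let $\tilde\kappa(\sigma)=\frac2\pi\sqrt{e^\sigma-1}$, and let $Y$ solve $Y+\tilde\kappa*Y=1$. Differentiating the convolution in each of its factors gives
$$
Y'=-\tilde\kappa'*Y,\qquad Y'+\tilde\kappa*Y'=-\tilde\kappa.
$$
Uniqueness in (2.3) shows that $X'=2e^{-\sigma}Y$ and $R=-e^{-\sigma}Y'$.

If $Y$ were always positive, then $1\ge\tilde\kappa(\sigma-1)\int_0^1Y$ for all $\sigma\ge1$, which is impossible. So $Y$ has a first zero $T_c$. Since $\tilde\kappa'>0$, we have $Y'<0$ on $(0,T_c]$. All the assertions follow. ∎

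Define $\alpha_c=X(T_c)$, and note that $\alpha_c\le2h(T_c)<2$. For $\alpha<\alpha_c$, let $T_\alpha\in(0,T_c)$ solve $X(T_\alpha)=\alpha$, and set

$$
\gamma(\alpha)=e^{-T_\alpha}=1-\frac\alpha2-\Lambda(T_\alpha),\qquad
\rho(\alpha)=\frac{\gamma(\alpha)}{1-\alpha/2}. \tag{2.4}
$$

For $\alpha>\alpha_c$ set $\gamma(\alpha)=\rho(\alpha)=0$.

## 3. A diffusion model for the path

The lemmas of this section hold for every $\alpha$.

- Lemma 3.1 shows that the normalized rates of change of the slacks are independent diffusions, read at the times $\tau_k$.
- Lemma 3.2 gives a conservation law that does not depend on $c$.
- Lemma 3.3 is a law of large numbers that is uniform enough to allow a random clock.
- Lemma 3.4 identifies the kernel $\kappa$.

Let $Z,Z_1,\dots,Z_m$ be independent stationary Ornstein–Uhlenbeck processes with mean zero and covariance $e^{-|\sigma-\sigma'|/2}$. Let $\chi_0,\dots,\chi_{n-1}$ be independent of these and of each other, with $\chi_k$ chi-squared on $n-k-1$ degrees of freedom. In particular $\chi_{n-1}=0$.

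For $k<n$ put $e_k=v_k/\|v_k\|$. The *record* of the path consists of the $j_k$, $t_k$, $\tau_k$ and the numbers $a_i^Te_k$ for $i\notin W_k$.

**Lemma 3.1.** *Almost surely each blocking constraint is unique, and $v_k\ne0$ for $k<n$. The law of the record is unchanged if $a_i^Te_k$ is replaced by $Z_i(\tau_k)$ in the ratio test, and the clock is generated by*

$$
e^{\tau_{k+1}}=e^{\tau_k}\,(1+z_k^2/\chi_k),\qquad z_k=Z_{j_k}(\tau_k). \tag{3.1}
$$

**Proof.** Let $\mathcal L_k$ be the orthogonal complement of $y$ and the rows in $W_k$. We reveal $A$ gradually. Before step $k$ we have seen the rows in $W_k$ and the projections of the other rows on $\mathcal L_k^\perp$. The induction hypothesis is that the unseen parts are conditionally independent standard Gaussian vectors in $\mathcal L_k$. This is clear for $k=0$.

The vectors $e_0,\dots,e_k$ lie in $\mathcal L_k^\perp$, so $j_k$ is determined by what has been seen. Reveal this row, and write $P_ka_{j_k}=ze_k+w$ with $z<0$ and $w\in\mathcal L_k$. Then $\chi=\|w\|^2$ is chi-squared on $n-k-1$ degrees of freedom, independently of the past. Projecting $v_k$ orthogonally to $ze_k+w$ gives
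$$
\|v_{k+1}\|^2=\|v_k\|^2\cos^2\vartheta,\qquad \cos^2\vartheta=\frac{\chi}{z^2+\chi},
$$
which is (3.1). If $k<n-1$, then also
$$e_{k+1}=\cos\vartheta\,e_k+\sin\vartheta\,w/\|w\|,\qquad \mathcal L_{k+1}=\mathcal L_k\cap w^\perp.$$

Now reveal the components of the remaining rows along $w$. They are independent standard normal variables $\xi_i$, and the induction hypothesis is preserved. Moreover
$$a_i^Te_{k+1}=\cos\vartheta\,a_i^Te_k+\sin\vartheta\,\xi_i,\qquad \cos\vartheta=e^{-(\tau_{k+1}-\tau_k)/2}.$$
This is the transition law of $Z_i$ from $\tau_k$ to $\tau_{k+1}$. The new rates are conditionally independent and have densities, so ties in the ratio test have probability zero. ∎

Statements about the record will be proved in this model. Put $W(\sigma)=\{j_k:\ k<K,\ \tau_k\le\sigma\}$. The process $Z_i$ continues to run after constraint $i$ has been added.

**Lemma 3.2.** *For fixed $T$, uniformly for $0\le\sigma\le\min(T,\tau_K)$,*
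$$
\frac1n\sum_{i\in W(\sigma)}Z_i(\sigma)^2=h(\sigma)+o_P(1).
$$

**Proof.** Use the filtration generated by all the $\chi_l$ and by the $Z_i$ up to time $\sigma$. The processes $D_i(\sigma)=e^\sigma(Z_i(\sigma)^2-1)$ are orthogonal martingales. Let $\zeta_i=\tau_l$ if $i=j_l$, and let $\zeta_i=\infty$ if $i$ is never added. These are stopping times. The martingale $\sum_i[D_i(\sigma)-D_i(\min(\sigma,\zeta_i))]$ has variance $O(n)$ at time $T$. By Doob's inequality, uniformly on $[0,T]$,

$$
\sum_{i\in W(\sigma)}D_i(\sigma)=\sum_{i\in W(\sigma)}D_i(\zeta_i)+o_P(n). \tag{3.2}
$$

Fourth moments and a union bound give

$$
\omega_n\equiv1+\max_l|\chi_l-(n-l-1)|+\max_i\max_{[0,T]}Z_i^2=o_P(n). \tag{3.3}
$$

Let $k$ be the largest index with $\tau_k\le\sigma$. Then $W(\sigma)$ consists of $W_k$ and, if $k<K$, the index $j_k$. The latter contributes $O(\omega_n)$ to (3.2). By (3.1),
$$
\sum_{l<k}D_{j_l}(\tau_l)=\sum_{l<k}\big[\chi_l(e^{\tau_{l+1}}-e^{\tau_l})-e^{\tau_l}\big]=(n-k)e^{\tau_k}-n+O(\omega_n),
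$$
because the sum telescopes when $\chi_l$ is replaced by $n-l-1$. Substituting in (3.2), we obtain
$$
\sum_{i\in W(\sigma)}Z_i(\sigma)^2=nh(\sigma)-(n-k)(1-e^{\tau_k-\sigma})+o_P(n).
$$
If $k=K$, then $\sigma=\tau_k$ and the middle term vanishes. Otherwise its size is at most $(n-k)z_k^2/(z_k^2+\chi_k)\le2\omega_n$. ∎

The range of $\sigma$ in this lemma is all of $[0,T]$ when the path ends at a vertex, since then $\tau_K=\infty$.

Call a Borel set $U\subset C[0,T]$ a *lower set* if $z\in U$ and $z'\le z$ imply $z'\in U$. Constant functions belong to the Cameron–Martin space of $Z$ on $[0,T]$. Consequently,

$$
\text{the law of }Z+\eta\text{ tends to that of }Z\text{ in total variation as }\eta\to0. \tag{3.4}
$$

**Lemma 3.3.** *Uniformly over $\sigma\in[0,T]$ and over all chains of lower sets $U_1\supset\dots\supset U_m$,*
$$
\frac1n\sum_iZ_i(\sigma)^2\,1\{Z_i\in U_i\}=\frac1n\sum_iE[Z(\sigma)^2;\,Z\in U_i]+o_P(1).
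$$

**Proof.** Suppose first that all the $U_i$ equal one set $U$. Given $\epsilon>0$, choose $\eta$ so that the laws of $Z-\eta$ and $Z+\eta$ differ by at most $\epsilon$ on every Borel set. Partition a compact set of probability at least $1-\epsilon$ into finitely many Borel cells of diameter at most $\eta$.

Let $U^-$ be the union of the cells contained in $U$. Let $U^+$ be the union of the cells meeting $U$, together with the complement of the compact set. If $z$ lies in a cell that meets both $U$ and its complement, then $z-\eta\in U$ and $z+\eta\notin U$. Hence
$$P(Z\in U^+\setminus U^-)\le2\epsilon,\qquad E[Z(\sigma)^2;Z\in U^+\setminus U^-]\le\sqrt{6\epsilon}.$$
Only finitely many sets $U^\pm$ occur. For each of them the law of large numbers in $C[0,T]$ applies. This proves the first case.

For a chain, divide the indices into $J$ consecutive blocks of nearly equal size. Each $U_i$ lies between the first set of its block and the first set of the next block, which we take to be empty after the last block. Apply the first case to these bounds in each block. The differences of the expectations telescope to $O(1/J)$, and $J$ is arbitrary. ∎

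**Lemma 3.4.** *For $s\ge0$,*
$$
E[Z(s)^2;\ Z>0\text{ on }[0,s]]=\tfrac12\Big(1-\int_0^s\kappa\Big).
$$

**Proof.** The time-reversed process has the same law, and it is symmetric after it reaches zero. The left side therefore equals $E[(Z(s)^+)^2\operatorname{sign}Z(0)]$. In polar coordinates, with $\cos\varphi=e^{-s/2}$, this is
$$
\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^2\vartheta\ \operatorname{sign}\cos(\vartheta-\varphi)\,d\vartheta=\frac12-\frac{\varphi-\sin\varphi\cos\varphi}{\pi}.
$$
Its derivative in $s$ is $-\pi^{-1}\sin\varphi\cos\varphi=-\kappa(s)/2$. ∎

## 4. The guaranteed fraction

Throughout this section $\alpha<\alpha_c$, $\gamma=\gamma(\alpha)$ and $T\in(T_\alpha,T_c)$. The proof has four steps.

- Lemma 4.1 bounds the contribution of constraints that were added and whose processes have since become positive.
- Lemma 4.2 deduces that $q$ does not fall appreciably below $\gamma$.
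- Lemma 4.3 shows that if the path makes little progress, the slacks must be small.
- Lemma 4.4 shows that small slacks also restrict $p^*$.

Number the constraints so that $c_1\le\dots\le c_m$. Freeze the clock, and for a function $z\in C[0,T]$ define
$$
x_i(t)=c_i+\int_0^t\sqrt{q(s)}\,z(\tau(s))\,ds
$$
whenever $\tau(s)\le T$ for all $s<t$. Put
$$
B_i(t)=\{z:\ x_i(s)\le0\text{ for some }s\le t\},\qquad
U_i(\sigma)=\bigcup\{B_i(t):\ \tau(s)\le\sigma\text{ for all }s<t\}.
$$
These are lower sets, and they decrease with $i$. Membership in $U_i(\sigma)$ depends only on the values of $z$ on $[0,\sigma]$.

For $z=Z_i$, the function $x_i$ is the slack of constraint $i$ until that constraint is added. Therefore $i\in W(\sigma)$ exactly when $Z_i\in U_i(\sigma)$. Similarly, for $t_k\le t<t_{k+1}$, we have $i\in W_k$ exactly when $Z_i\in B_i(t)$.

Let $\bar E$ denote $n^{-1}\sum_iE$, where the expectation is over the independent copy $z=Z$ with the clock frozen. Define
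$$
M(\sigma)=\bar E[Z(\sigma)^2;U_i(\sigma)],\qquad L(\sigma)=\bar E[(Z(\sigma)^+)^2;U_i(\sigma)].
$$
Lemmas 3.2 and 3.3 give

$$
M(\sigma)=h(\sigma)+o_P(1)\qquad\text{uniformly for }\sigma\le\min(T,\tau_K). \tag{4.1}
$$

**Lemma 4.1.** *For every clock and every $c>0$, we have $L\le R*M$ on $[0,T]$.*

**Proof.** By linearity it suffices to consider the terms $M_i$ and $L_i$ belonging to one constraint. Let
$$f(\sigma)=P(Z\in U_i(\sigma)\mid Z(\sigma)=0).$$

Given $Z(\sigma)=b$, the reversed path $s\mapsto Z(\sigma-s)$ is $be^{-s/2}$ plus a process whose law does not depend on $b$. Since $U_i(\sigma)$ is a lower set, its conditional probability is nonincreasing in $b$. Thus

$$
M_i(\sigma)-L_i(\sigma)=E[(Z(\sigma)^-)^2;U_i(\sigma)]\ge\tfrac12f(\sigma). \tag{4.2}
$$

Now suppose $Z(\sigma)>0$. The slack increases while $Z$ is positive. So $Z\in U_i(\sigma)$ if and only if $Z$ has a last zero $\sigma-S$ in $[0,\sigma]$ and $Z\in U_i(\sigma-S)$. By Lemma 3.4,
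$$E[Z(\sigma)^2;\,Z(\sigma)>0,\ S\in ds]=\tfrac12\kappa(s)\,ds.$$
The strong Markov property of the reversed path at $S$ now gives $L_i=\frac12\kappa*f$.

Together with (4.2), this yields $M_i\ge\frac12(f+\kappa*f)$. Since $R\ge0$ on $[0,T]$, (2.3) implies
$$
R*M_i\ge\tfrac12(R+\kappa*R)*f=\tfrac12\kappa*f=L_i.\qquad∎
$$

**Lemma 4.2.** *W.h.p. $\tau_K<T$. Consequently $q(t)\ge\gamma-o_P(1)$, uniformly for $t\ge0$.*

**Proof.** On the event $\tau_K\ge T$, Lemma 4.1 and (4.1) give $M(T)=h(T)+o_P(1)$ and $L(T)\le\Lambda(T)+o_P(1)$. Hence
$$
\tfrac12X(T)-o_P(1)\le M(T)-L(T)\le\bar E(Z(T)^-)^2=\frac m{2n}.
$$
Since $X(T)>\alpha$, the probability of this event tends to zero. The second assertion follows because $T$ may be taken arbitrarily close to $T_\alpha$. ∎

To compare the path with $p^*$, put $\theta=\rho(\alpha)^{-1/2}\ge1$ and define
$$
\Phi(r)^2=\frac1n\sum_iE\big[((c_i+r\xi)^-)^2\big],\qquad \xi\sim N(0,1).
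$$

**Lemma 4.3.** *Uniformly for $t\ge0$,*
$$
\Phi(r(t))^2\ge r(t)^2-\theta^2V(t)^2-o_P(1)\,t^2.
$$

**Proof.** We work on the event $\tau_K<T$. The sets $W_k$ and $W(\tau_k)$ differ by at most one element. Thus Lemmas 3.2 and 3.3 and (3.3) give, uniformly in $s$,

$$
\bar E[Z(\tau(s))^2;B_i(s)]=1-q(s)+o_P(1). \tag{4.3}
$$

We have $B_i(s)\subset U_i(\tau(s))$, and (2.4) gives $\Lambda(T_\alpha)=(\theta^2-1)\gamma$. Lemmas 2.1, 4.1 and 4.2 and (4.1) therefore imply

$$
\bar E[(Z(\tau(s))^+)^2;B_i(s)]\le\Lambda(T_\alpha)+o_P(1)\le(\theta^2-1+o_P(1))\,q(s). \tag{4.4}
$$

The function $x_i$ vanishes at the moment when $B_i$ first occurs, so

$$
x_i(t)\,1_{B_i(t)}=\int_0^t\sqrt{q(s)}\,Z(\tau(s))\,1_{B_i(s)}\,ds. \tag{4.5}
$$

For $s<s'$, the conditional mean of $Z(\tau(s'))$ given $Z$ on $[0,\tau(s)]$ is $\sqrt{q(s')/q(s)}\,Z(\tau(s))$. Squaring (4.5) and using (4.3) and (2.1), we find
$$
\bar E[x_i(t)^2;B_i(t)]=2\int_0^t\!\!\int_0^{s'}q(s')\big(1-q(s)+o_P(1)\big)\,ds\,ds'=r(t)^2-V(t)^2+o_P(1)t^2.
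$$
Taking positive parts in (4.5), and using Minkowski's inequality and (4.4), we find
$$
\bar E[(x_i(t)^+)^2;B_i(t)]\le(\theta^2-1+o_P(1))\,V(t)^2.
$$

Finally, $x_i(t)$ is normal with mean $c_i$ and variance $r(t)^2$, and $x_i(t)<0$ implies $B_i(t)$. Hence $\Phi(r(t))^2$ is the difference of the left sides of the last two displays. The result follows, since $V(t)\le t$. ∎

We use Gordon's theorem in the following form [TOH15, Theorem 3]. Let $G$, $\xi'$ and $\xi''$ have independent standard normal entries. Let $w$ and $u$ range over compact sets, and let $\phi$ be continuous. Then for every real $b$,
$$
P\Big(\min_w\max_u\{u^TGw+\phi(w,u)\}<b\Big)\le2P\Big(\min_w\max_u\{\|w\|u^T\xi'+\|u\|w^T\xi''+\phi(w,u)\}\le b\Big).
$$
The next lemma is a standard application.

**Lemma 4.4.** *Uniformly over feasible $p$ with $\|p\|\le1$,*
$$
\Phi(\|p\|)\le\sqrt{\|p\|^2-(y^Tp)^2}+o_P(1).
$$

**Proof.** Fix $\nu\in[-1,1]$ and $\mu\in[0,1]$. Consider the points $p=\nu y+w$ with $w\perp y$ and $\|w\|=\mu$. For these points,
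$$
\|(c+Ap)^-\|=\max_{u\ge0,\ \|u\|\le1}\{-u^TAw-u^T(c+\nu Ay)\}.
$$
The vector $Ay$ is independent of the restriction of $A$ to $y^\perp$, so we may condition on it and apply Gordon's theorem. The auxiliary min-max value is at least
$$\|(c+\nu Ay-\mu\xi')^-\|-\mu\|\xi''\|.$$
The first term has mean square $n\Phi(\sqrt{\nu^2+\mu^2})^2$. By the Gaussian Poincaré inequality its variance is at most 2. Also $\|\xi''\|=\sqrt n+O_P(1)$. Therefore
$$
n^{-1/2}\min_w\|(c+Ap)^-\|\ge\Phi\big(\sqrt{\nu^2+\mu^2}\big)-\mu-o_P(1).
$$
The function $\Phi$ has Lipschitz constant at most $\sqrt{m/n}$, and $\|A\|=O(\sqrt n)$ w.h.p. A finite net therefore makes this bound uniform in $(\nu,\mu)$. For a feasible point, $(c+Ap)^-=0$. ∎

**Theorem 4.1.** *Assume A1–A3 with $\alpha<\alpha_c$. For every $\epsilon>0$, w.h.p.*
$$
\frac{\psi(p^{SD})}{\psi(p^*)}\ge\frac{\psi(\tilde p)}{\psi(p^*)}\ge\rho(\alpha)-\epsilon.
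$$

**Proof.** By Lemma 4.2 and (2.1), w.h.p. there is a time $t^*\le2/\sqrt\gamma$ with $r(t^*)=\|p^*\|$. Lemmas 4.3 and 4.4 give
$$
(y^Tp^*)^2\le r(t^*)^2-\Phi(r(t^*))^2+o_P(1)\le\theta^2V(t^*)^2+o_P(1).
$$
Using (2.1) again,
$$
\Delta(p^*)\le\int_0^{t^*}(\theta-s)q(s)\,ds+o_P(1)\le\int_0^{\theta}(\theta-s)q(s)\,ds+o_P(1).
$$
The last integral equals $\theta^2\int_0^1(1-s)q(\theta s)\,ds$. Since $q$ is nonincreasing and $\theta\ge1$, (2.2) shows that this is at most $\theta^2\Delta(\tilde p)$. Finally, $\Delta(p^*)\ge\Delta(\tilde p)\ge\gamma/2-o_P(1)$, so we may divide by $\Delta(p^*)$. ∎

## 5. Sharpness and the threshold

The extremal slacks are small and of widely different sizes.

- Lemma 5.1 bounds the optimal decrease from below.
- Lemma 5.2 shows that these slacks make the algorithm treat the constraints in order.
- Lemma 5.3 shows that the number treated then follows $X$.

**Lemma 5.1.** *If $\alpha<2$, then $\Delta(p^*)\ge\frac12(1-\alpha/2)-o_P(1)$ for every $c>0$.*

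**Proof.** We use the sign symmetry of random cones, as in [CE67]. The feasible set contains the cone $\{p:Ap\ge0\}$. The maximum of $\Delta$ on this cone is half the squared norm of the projection of $y$.

For $|W|<n$, let $P_W$ be the projector on the null space of the rows in $W$. Consider the multipliers at $P_Wy$ for $i\in W$, and the numbers $a_i^TP_Wy$ for $i\notin W$. Almost surely these $m$ numbers are nonzero. They are all positive exactly when $W$ is the active set of the projection.

Reversing the sign of row $i$ reverses only the $i$th number and leaves $P_Wy$ unchanged. So this event has probability $2^{-m}$ and is independent of $\|P_Wy\|^2$. The latter has a beta distribution with mean $1-|W|/n$ and variance $O(1/n)$. The sets with $\big||W|-m/2\big|\le n^{2/3}$ have total probability tending to one, which proves the lemma. ∎

Now take the *graded slacks* $c_i=\varepsilon^{m+1-i}$. Let $k_j$ be the first $k$ such that $a_i^Tv_k\ge0$ for all $i\le j$, and put $\sigma_j=\tau_{k_j}$. Then $0=k_0\le k_1\le\dots\le k_m=K$.

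**Lemma 5.2.** *One can choose $\varepsilon=\varepsilon_n\in(0,1)$ so that w.h.p. $t_K\le1/n$ and, for every $j$, the first $k_j$ steps add only constraints with index at most $j$.*

**Proof.** Almost surely there is a finite $\beta\ge1$, determined by $A$ and $y$, such that
$$\beta^{-1}\le|a_i^TP_Wy|\le\beta\qquad\text{whenever } |W|<n \text{ and } i\notin W.$$
If $k<k_j$, some constraint $i\le j$ has a negative rate, and its slack is at most $c_j+\beta t_k$. Hence $t_{k+1}\le t_k+\beta(c_j+\beta t_k)$. It follows that $t_{k_j}\le\beta'c_j$, where $\beta'=\beta(1+\beta^2)^n$.

A constraint with index greater than $j$ cannot become active before time $c_{j+1}/\beta$. It therefore suffices to choose $\varepsilon_n$ so that $\varepsilon_n\beta\beta'<1/n$ w.h.p. ∎

We use this $\varepsilon_n$ from now on, and work on the event of Lemma 5.2. Fix $T>T_c$ such that $X$ is strictly decreasing on $[T_c,T]$.

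**Lemma 5.3.** *Let $0<\alpha_1<\alpha$ and $j=\lfloor\alpha_1n\rfloor$. For graded slacks, w.h.p. either $v_K=0$, or else $\sigma_j<T$ and $X(\sigma_j)\ge\alpha_1-o_P(1)$.*

**Proof.** Put $\delta=\min\{1/2,(\alpha-\alpha_1)/4\}$. Let $\bar k$ be the first $k$ for which $k=K$, $k\ge(1-\delta)n$ or $\tau_k\ge T$. Put $\bar\sigma=\min(\tau_{\bar k},T)$. By (3.1) and (3.3), w.h.p.

$$
\tau_{k+1}-\tau_k\le\frac{2z_k^2}{\delta n}\qquad\text{for all }k<\bar k. \tag{5.1}
$$

*Step 1: the points $\sigma_l$ are closely spaced.* We show that for each small $\eta>0$, w.h.p. $\min(\sigma_l,\bar\sigma)-\sigma_{l-1}\le\eta$ for all $l$ with $\sigma_{l-1}\le\bar\sigma$.

Suppose this fails for $l$. The steps with $\tau_k\in[\sigma_{l-1},\sigma_{l-1}+\eta]$ then satisfy $k<\min(k_l,\bar k)$, and together they advance the clock by more than $\eta$. Their blocking constraints are distinct and have index at most $l$. Each of them, except possibly $l$ itself, satisfies $Z_i(\sigma_{l-1})\ge0>Z_i(\tau_k)$.

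Choose an integer $b\in[0,T/\eta]$ such that $I=[b\eta,(b+2)\eta]$ contains $[\sigma_{l-1},\sigma_{l-1}+\eta]$. Then (5.1) gives

$$
\eta\le\frac2{\delta n}\Big(\omega_n+\sum_i\max_IZ_i^2\cdot1\{Z_i\text{ has a zero in }I\}\Big). \tag{5.2}
$$

Let $\Omega$ be the oscillation of $Z$ on $[0,2\eta]$. Each summand in (5.2) has mean at most $E[\Omega^2;|Z(0)|\le\Omega]$. This is $o(\eta)$ by the Cauchy–Schwarz inequality, because $E\Omega^4=O(\eta^2)$ and $P(|Z(0)|\le\Omega)\to0$. For small fixed $\eta$, the law of large numbers shows that w.h.p. (5.2) fails for each of the finitely many intervals $I$.

*Step 2: the Volterra equation.* For $\sigma\le\bar\sigma$, define $X_n(\sigma)=n^{-1}\#\{i:\sigma_{i-1}\le\sigma\}$ and
$$
U_i'=\{z:\ \sigma_{i-1}\le\sigma,\ \min_{[\sigma_{i-1},\sigma]}z\le0\},\qquad
U_i''=\{z:\ z(\sigma_l)<0\text{ for some }l\ge i\text{ with }\sigma_l\le\sigma\}.
$$
Both families are chains of lower sets. Constraint $i$ cannot be added before step $k_{i-1}$, and it is added only with a negative rate. If $Z_i(\sigma_l)<0$ for some $l\ge i$, it must belong to $W_{k_l}$. Therefore
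$$
Z_i\in U_i''\ \Longrightarrow\ i\in W(\sigma)\ \Longrightarrow\ Z_i\in U_i'.
$$

At most one index $i$ has $\sigma_{i-1}\le\sigma<\sigma_i$. If $\sigma_i\le\sigma$, Step 1 shows that every point of $[\sigma_{i-1},\sigma]$ is within $\eta$ of one of the points $\sigma_l$ appearing in $U_i''$. On $U_i'\setminus U_i''$, the quantity $|\min_{[\sigma_{i-1},\sigma]}z|$ is then at most the modulus of continuity of $z$ at $\eta$. By (3.4), the probability of this event for $z=Z$ tends to zero with $\eta$, uniformly in the interval.

We may thus combine Lemmas 3.2, 3.3 and 3.4 to obtain, uniformly for $\sigma\le\bar\sigma$,
$$
h(\sigma)+o_P(1)=\frac1n\sum_{i:\,\sigma_{i-1}\le\sigma}\frac12\Big(1+\int_0^{\sigma-\sigma_{i-1}}\kappa\Big)=\frac12(X_n+\kappa*X_n)(\sigma).
$$
Since the resolvent $R$ is bounded on $[0,T]$, it follows that $X_n=X+o_P(1)$ uniformly on $[0,\bar\sigma]$.

*Step 3: the two alternatives.* The function $X_n$ is nondecreasing, while $X(T)<X(T_c)$. So w.h.p. $\bar\sigma<T$, which means that $\bar k=K$ or $\bar k\ge(1-\delta)n$.

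If $k_j<(1-\delta)n$, then $k_j\le\bar k$. Since $X_n(\sigma_j)\ge j/n$, the second alternative holds.

If $k_j\ge(1-\delta)n$, we return to the matrix $A$. By Lemma 5.2, $W_{k_j}$ is the final working set of the path for the first $j$ constraints alone. Its null space has dimension at most $\delta n$ and is independent of the other $m-j\ge3\delta n$ rows. Wendel's theorem [Wen62] states that $N$ independent standard Gaussian vectors in $\Re^\ell$ lie in a common half-space through the origin with probability
$$2^{1-N}\sum_{i<\ell}\binom{N-1}{i}.$$
For $\ell\le\delta n$ and $N\ge3\delta n$ this tends to zero. As $v_K$ lies in that null space and $Av_K\ge0$, w.h.p. $v_K=0$. ∎

**Theorem 5.1.** *Let $\alpha\ne\alpha_c$, and let $H$, $g$, $A$ and $m$ satisfy A1–A3. There are deterministic slack vectors $c>0$ for which*
$$
\psi(\tilde p)/\psi(p^*)\to\rho(\alpha)\qquad\text{in probability}.
$$
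*In particular, the limit is zero if $\alpha>\alpha_c$. In that case $\tilde p$ is w.h.p. a vertex.*

**Proof.** First let $\alpha<2$, and use graded slacks.

If $\alpha<\alpha_c$, Lemma 4.2 excludes $v_K=0$ and gives $\tau_K\le T_\alpha+o_P(1)$. Lemma 5.3 gives $\tau_K\ge\sigma_j\ge T_{\alpha_1}-o_P(1)$ for every $\alpha_1<\alpha$. Hence $\tau_K\to T_\alpha$ in probability.

If $\alpha>\alpha_c$, choose $\alpha_1\in(\alpha_c,\alpha)$. Since $X\le\alpha_c$ on $[0,T]$, the second alternative in Lemma 5.3 is excluded. So w.h.p. $v_K=0$ and $K=n$.

In both cases, using $t_K\le1/n$, we have w.h.p.

$$
\|v_K\|^2=\gamma(\alpha)+o_P(1),\qquad\sup_{t\le1}\|p(t)-tv_K\|\le1/n. \tag{5.3}
$$

Thus $\Delta(\tilde p)\to\gamma(\alpha)/2$. By Lemma 5.1 the ratio is at most $\rho(\alpha)+o_P(1)$. Theorem 4.1 supplies the reverse inequality when $\alpha<\alpha_c$.

If $\alpha\ge2$, choose $\alpha'\in(\alpha_c,2)$. Give $\lfloor\alpha'n\rfloor$ of the constraints graded slacks, and give the others slack $n$. W.h.p. the latter are inactive throughout the unit ball, so they affect neither $\tilde p$ nor $p^*$. The previous case applies. ∎

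**Theorem 5.2.** *Under the assumptions of Theorem 5.1 with $H=I$, the slacks can be chosen so that $\psi(p^{SD})/\psi(p^*)\to\rho(\alpha)$ in probability.*

**Proof.** Set aside $J=\lceil\sqrt n\,\rceil$ constraints, and give the rest the slacks of Theorem 5.1. Let $\tilde p$, $v_K$ and $d$ refer to the problem without the reserved constraints. These vectors are independent of the reserved rows. Also $d\perp v_K$ w.h.p., because $d$ lies in the span of the working rows.

Fix $\eta>0$, write $\gamma=\gamma(\alpha)$, and give each reserved constraint the slack $\sqrt{2(\gamma+\eta)\log J}$. We use the fact that the maximum of $J$ independent standard normal variables is $(1+o_P(1))\sqrt{2\log J}$.

By (5.3), w.h.p. no reserved constraint is met on the way to $\tilde p$. So $\tilde p$ and $d$ are unchanged. On the other hand,
$$\|\tilde p+2\sqrt\eta\,d\|^2=\gamma+4\eta+o_P(1),$$
so w.h.p. this point violates a reserved constraint. The auxiliary step, if one is taken, is therefore shorter than $2\sqrt\eta$. Since $\Delta$ is concave and $\|y-\tilde p\|\le1$, we obtain
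$$\Delta(p^{SD})\le\gamma/2+2\sqrt\eta+o_P(1).$$

The lower bound on $\Delta(p^*)$ used in Theorem 5.1 is unaffected by $o(n)$ further constraints. Let $\eta$ tend to zero sufficiently slowly with $n$, and use Theorem 4.1 for the reverse inequality. ∎

## 6. Numerical values

The function $Y$ in Lemma 2.1 has the convergent expansion
$$
Y=1-1*\tilde\kappa+1*\tilde\kappa*\tilde\kappa-\cdots,
$$
and $X(\sigma)=2\int_0^\sigma e^{-s}Y(s)\,ds$. Truncating the series and applying quadrature gives $T_c\approx1.784$, $\alpha_c\approx1.218$ and the values in Table 1. These decimals are approximations, and none of them is used in a proof.

**Table 1.** Limiting decreases for graded slacks.

| $\alpha$ | 0.5 | 0.75 | 1 | 1.1 | 1.2 | $\uparrow\alpha_c$ |
|---|---|---|---|---|---|---|
| Minimizer, $1-\alpha/2$ | 0.75 | 0.625 | 0.50 | 0.45 | 0.40 | 0.39 |
| First stationary point, $\gamma(\alpha)$ | 0.74 | 0.60 | 0.44 | 0.36 | 0.24 | 0.17 |
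| Ratio, $\rho(\alpha)$ | 0.99 | 0.96 | 0.88 | 0.79 | 0.59 | 0.43 |

The two rows of decreases are fractions of the unconstrained decrease. We close with three remarks.

- The loss is very small when there are few constraints. From $R(s)\sim\frac2\pi\sqrt s$ and $T_\alpha\sim\alpha/2$ we get $1-\rho(\alpha)\sim\frac{\sqrt2}{15\pi}\alpha^{5/2}$ as $\alpha\to0$.
- The transition is discontinuous, since $\rho(\alpha)\to e^{-T_c}/(1-\alpha_c/2)>0$ as $\alpha\uparrow\alpha_c$. We make no claim at $\alpha=\alpha_c$.
- The extremal slacks are very badly scaled. Above $\alpha_c$ our results exclude a guarantee that is uniform in $c$, but they do not determine the ratio for slacks of comparable size.
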